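# Attainable Counts for Primary Keys and Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

On a database that violates its primary keys, range semantics answers a counting query with the smallest and the largest count over all repairs. Amezian El Khalfioui and Wijsen identified a class $\mathsf{Cparsimony}$ of self-join-free conjunctive queries for which both bounds are obtained by counting the answers to first-order queries. We show that the values between the bounds can be much harder: already for their two-atom running example, it is NP-complete to decide whether some repair yields a given count.

We then classify the data complexity of this problem for all self-join-free conjunctive queries, by means of a syntactic class $\mathsf{Cexact}$. Outside this class, the problem is NP-complete. Inside it, the problem reduces to bipartite exact matching and lies in RP, and for one query it is equivalent to bipartite exact matching. Within $\mathsf{Cparsimony}$, we obtain a dichotomy between P and NP-complete. Finally, we characterize the self-join-free conjunctive queries for which every integer between the bounds is always attained.

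## 1 Introduction

Consistent query answering evaluates a query on all repairs of an inconsistent database. Under primary keys, a repair keeps one fact from each block of facts that share a key. A counting query usually returns different numbers on different repairs, and *range semantics* [5] reports the least and the greatest of them. Much is known about computing these two numbers [1, 2, 3, 10]. This paper asks which of the numbers between them occur.

Formally, let $q(\vec z)$ be a self-join-free conjunctive query, whose free variables serve as grouping variables. The *count* of a group $\vec c$ is the number of valuations of the bound variables that make the body of $q(\vec c)$ true. For fixed $q$, we study the following problem.

> $\mathsf{EXACT}(q)$: given a database $\mathbf{db}$, a tuple $\vec c$ and an integer $k$, is the count of $\vec c$ equal to $k$ in some repair of $\mathbf{db}$?

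For example, take the query that runs through the introduction of [1]:
$$q_0(z)=\exists x\exists y\; E(\underline x,\text{‘F’},y)\wedge D(\underline y,z).$$
It counts female employees per building. The problem $\mathsf{EXACT}(q_0)$ asks whether a given building is returned, on some repair, by this SQL query:

```sql
SELECT   Building
FROM     E JOIN D ON E.Dept = D.Dept
WHERE    Gender = 'F'
GROUP BY Building
HAVING   COUNT(*) = k
```

$$
\begin{array}{c|ccc}
E&\underline{\mathit{Emp}}&\mathit{Gender}&\mathit{Dept}\\\hline
&\text{Ada}&\text{F}&\text{Sales}\\
&\text{Bea}&\text{F}&\text{Legal}\\
&\text{Cleo}&\text{F}&\text{Legal}
\end{array}
\qquad
\begin{array}{c|cc}
D&\underline{\mathit{Dept}}&\mathit{Building}\\\hline
&\text{Sales}&\text{A}\\
&\text{Legal}&\text{A}\\
&\text{Legal}&\text{B}
\end{array}
$$

*Figure 1: A database with two repairs.*

In Fig. 1, the range for building A is $[1,3]$, yet no repair has count 2. If an independent head count finds two women in building A, then no resolution of the key violations can explain it. The range does not reveal this.

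For $q_0$, each bound can be computed by a first-order query followed by a count of distinct values. This technique is due to Fuxman [10], who proved it correct for a class $\mathsf{Cforest}$. Amezian El Khalfioui and Wijsen named it *parsimonious counting* and determined its scope, a syntactic class that strictly includes $\mathsf{Cforest}$.

**Theorem 1.1 ([1]).** *The self-join-free conjunctive queries that admit parsimonious counting are exactly those in $\mathsf{Cparsimony}$.*

One might hope that such queries also allow all attainable counts to be computed efficiently, especially since there are only polynomially many candidates. Unless P = NP, this already fails for $q_0$, which lies in $\mathsf{Cforest}$. We locate the boundary with a class $\mathsf{Cexact}$, whose membership can be tested in polynomial time. The answer involves **Bipartite Exact Matching** (BEM): does a given bipartite graph with red and blue edges have a perfect matching with a given number of red edges?

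**Theorem 1.2 (Main theorem).** *Let $q$ be a self-join-free conjunctive query.*

1. *If $q\in\mathsf{Cexact}$, then the attainable counts of a group can be computed in polynomial time with an oracle for BEM, and $\mathsf{EXACT}(q)$ is in RP. If moreover $q\in\mathsf{Cparsimony}$, then no oracle is needed and $\mathsf{EXACT}(q)$ is in P.*
2. *If $q\notin\mathsf{Cexact}$, then $\mathsf{EXACT}(q)$ is NP-complete, even on inputs where $q(\vec c)$ holds in every repair.*

BEM in turn reduces to $\mathsf{EXACT}(q)$ for a three-atom query in $\mathsf{Cexact}$. Hence RP can be replaced by P throughout the first item if and only if BEM is in P. We also characterize, among self-join-free conjunctive queries, those whose ranges never have a gap like the one in Fig. 1.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 introduces attainable counts, and Section 5 defines $\mathsf{Cexact}$. Sections 6 and 7 give the algorithm and the lower bound. Section 8 treats $\mathsf{Cparsimony}$ and gaps, and Section 9 lists open questions. The appendix contains the proofs omitted from the body.

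## 2 Related Work

Repairs and range semantics are due to Arenas, Bertossi, and Chomicki [4, 5]. After [1], Amezian El Khalfioui and Wijsen studied rewritings in first-order logic with aggregation. They characterized rewritability of lower bounds for monotone and associative operators [2], and of upper bounds for sums of non-negative numbers [3]. Dixit and Kolaitis [7] compute ranges with SAT solvers. These works concern the two endpoints. To our knowledge, attainability of a prescribed count has not been classified before.

The closest problem that we know comes from probabilistic databases. Ré and Suciu [19] classify the computation and approximation of the probability of a HAVING condition, including `COUNT(*) = k`. Maslowski and Wijsen [16] classify the problem of counting the repairs that satisfy a Boolean query. The first four steps of our Definition 5.2 are familiar from such algorithms. Deciding existence leads to a different boundary: for the tractable query of Proposition 4.1, counting the repairs with a given count includes counting perfect matchings.

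Livshits, Kimelfeld, and Roy [15] classify optimal subset repairs of one relation under functional dependencies. Their *lhs marriage* is the model for our chains with two minimal keys, and their hardness proof by triangle packing is the model for our reduction for condition (C2). Joins allow longer chains. The alternative between three mutually connected objects and a linear arrangement also appears in the *triads* of Freire et al. [9]. One of our reductions uses a bipartite form of the $k$-edge induced subgraph problem [14]. Our encoding of tuples by valuations follows the style of Koutris and Wijsen [12].

Exact matching was introduced by Papadimitriou and Yannakakis [18] and placed in RP by Mulmuley, Vazirani, and Vazirani [17]. A recent preprint [8] announces a deterministic polynomial-time algorithm for the bipartite case. We do not rely on it.

## 3 Preliminaries

Each relation name has a nonempty prefix of its positions as primary key; these positions are underlined. For an atom $F$, we write $\mathsf{vars}(F)$ for its variables, $\mathsf{Key}(F)$ for those at key positions, and $\mathsf{notKey}(F)=\mathsf{vars}(F)\setminus\mathsf{Key}(F)$. A *database* is a finite set of facts. A *block* is a maximal set of its facts with the same relation name and key value. A database is *consistent* if its blocks are singletons. A *repair* selects one fact from every block. We write $[n]=\{1,\dots,n\}$.

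**Conjunctive queries.** All queries are self-join-free: no relation name occurs twice. A Boolean query $q$ is identified with its set of atoms. An *embedding* of $q$ in $\mathbf{db}$ is a valuation $\mu$ of $\mathsf{vars}(q)$ with $\mu(q)\subseteq\mathbf{db}$. Since $\mu(q)$ is consistent, it is contained in some repair. We ignore facts whose relation name does not occur in $q$.

For $Z\subseteq\mathsf{vars}(q)$, the query $q/Z$ results from replacing the variables of $Z$ by constants. None of our syntactic notions depends on which constants are used. Up to renaming there are finitely many choices, so time bounds are uniform in these constants.

**Query graph.** The graph $\mathcal G$ of a Boolean query has the variables as vertices, with an edge between variables that share an atom. For a vertex set $B$, let $\partial B$ be the set of vertices outside $B$ with a neighbor in $B$. The *components of $q$* are the classes of atoms connected through shared variables. An atom without variables is a component by itself.

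**Closure.** We write $\mathrm{cl}(X)$ for the closure of $X$ under the dependencies $\mathsf{Key}(F)\to\mathsf{vars}(F)$, for $F\in q$. In a consistent database, embeddings that agree on $X$ agree on $\mathrm{cl}(X)$.

**Attacks.** Let $F^+$ be the closure of $\mathsf{Key}(F)$ under the dependencies of the atoms other than $F$. The atom $F$ *attacks* the variables in those components of $\mathcal G-F^+$ that meet $\mathsf{vars}(F)$. It attacks an atom $H\ne F$ if it attacks a variable of $H$; this implies $\mathsf{Key}(H)\not\subseteq F^+$. The attack is *strong* if $\mathsf{Key}(H)\not\subseteq\mathrm{cl}(\mathsf{Key}(F))$. The problem $\mathsf{CERTAINTY}(q)$ asks whether $q$ holds in every repair.

**Theorem 3.1 ([12]).** *If a self-join-free Boolean conjunctive query $q$ has no two atoms that attack each other with at least one attack strong, then $\mathsf{CERTAINTY}(q)$ is in P.*

## 4 Attainable Counts

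**Definition 4.1.** For a Boolean query $q$, let $\mathsf{counts}(q,\mathbf{db})$ be the set of integers $k$ such that $q$ has exactly $k$ embeddings in some repair of $\mathbf{db}$.

Thus $\mathsf{EXACT}(q)$ asks whether $k\in\mathsf{counts}(q(\vec c),\mathbf{db})$. When this set does not contain $0$, its minimum and maximum form the range-consistent answer for $\vec c$. Its elements are at most $|\mathbf{db}|^{|q|}$, and $\mathsf{EXACT}(q)$ is in NP.

**Proposition 4.1.** *BEM reduces in polynomial time to $\mathsf{EXACT}(q_1)$, where*
$$q_1=\{R(\underline x,y),\ S(\underline y,x),\ P(\underline{x,y,w})\}.$$

*Proof.* Take a bipartite graph with $n$ vertices on each side and a target $j\le n$. For each edge $ab$, create $R(\underline a,b)$ and $S(\underline b,a)$. Also create $P(\underline{a,b,h})$ for every $h\in[n+1]$ if $ab$ is blue, and for every $h\in[n+2]$ if it is red.

The edges whose $R$-fact and $S$-fact both survive in a repair form a matching $M$, and every perfect matching arises in this way. If $M$ has $r$ red edges, the count is $(n+1)|M|+r$. As $r\le n$, this equals $(n+1)n+j$ exactly when $M$ is perfect and $r=j$. ∎

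Some conflicts cannot affect a count. Suppose that every non-key position of an atom holds a variable that occurs only once in the query. Deleting these positions from the atom, and projecting its relation accordingly, preserves the attainable counts. Conversely, a database for the shortened query can be padded with a fixed constant.

**Definition 4.2 (Normal form).** The *normal form* of $q(\vec z)$ is obtained by replacing $\vec z$ by constants and then shortening all atoms of the kind just described. A Boolean query is *normal* if it equals its normal form. An atom of a normal query is *active* if it has a non-key position.

It therefore suffices to study normal queries. Normality is preserved by taking components and by passing to $q/Z$. Only relations of active atoms can have conflicts.

A *spoiler* of a fact of such a relation is obtained by filling its non-key positions with distinct fresh constants. It falls in the same block as that fact, but no embedding uses it. Indeed, some non-key position of the atom holds a constant or a repeated variable, whereas a fresh constant occurs just once in the database and not in the query.

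## 5 The Class $\mathsf{Cexact}$

Let $q$ be normal. A *key of $q$* is a set $\mathsf{Key}(F)$ with $F$ active. A key is *minimal* if it properly includes no other key. We call $q$ *irreducible* if it is connected, has an active atom, has no empty key, and has no variable common to all keys. An irreducible query has at least two minimal keys.

For distinct minimal keys $K$ and $L$, the set $L\setminus K$ is a nonempty clique of $\mathcal G$. Let $B(K,L)$ be the component of $\mathcal G-K$ that includes it. We call these components the *branches of $K$*. We say that $K$ *separates* $L$ from $M$ if $B(K,L)\ne B(K,M)$.

**Definition 5.1 (Chain).** An irreducible query is a *chain* if the following hold:

- **(C1)** all minimal keys have the same closure $C$;
- **(C2)** among any three minimal keys, one separates the other two; and
- **(C3)** every minimal key has at most one branch that contains a variable outside $C$.

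Informally, (C1) and (C2) make the embeddings in a repair behave like disjoint paths in a layered graph. Variables outside $C$ give these paths weights. Condition (C3) ensures that a single arc of a path determines its possible weights.

**Definition 5.2 (The class $\mathsf{Cexact}$).** A self-join-free conjunctive query belongs to $\mathsf{Cexact}$ if the following procedure accepts its normal form. On a normal query $q$, execute the first step that applies.

1. If $q$ has no variable or no active atom, accept.
2. If $q$ is disconnected, accept if and only if all its components are accepted.
3. If the intersection $Z$ of all keys is nonempty, continue with $q/Z$.
4. If an active atom $F$ has $\mathsf{Key}(F)=\emptyset$, take the first such atom and continue with $q/\mathsf{vars}(F)$.
5. Otherwise $q$ is irreducible. If it is a chain, continue with $q/C$. If not, reject.

Each step takes polynomial time and either partitions the atoms or removes a variable. Membership in $\mathsf{Cexact}$ is therefore decidable in time polynomial in the query.

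**Example 5.1.** The normal form of $q_0$ is irreducible, with minimal keys $\{x\}$ and $\{y\}$. Their closures are $\{x,y\}$ and $\{y\}$, so (C1) fails and $q_0\notin\mathsf{Cexact}$. In contrast, $\exists y\exists p\,D(\underline y,z)\wedge P(\underline{y,p},\text{‘open’})$, which counts open projects per building, is accepted using steps 1–3.

**Example 5.2.** Write $x\leftrightarrow y$ for two atoms $R(\underline x,y),S(\underline y,x)$ with fresh relation names.

- The query $q_1$ is a chain with $C=\{x,y\}$ and belongs to $\mathsf{Cexact}$.
- The query $\{x\leftrightarrow y,\ y\leftrightarrow u,\ P(\underline{x,w})\}$ is a chain with three minimal keys and also belongs to $\mathsf{Cexact}$.
- Adding $P'(\underline{u,w'})$ to the previous query violates (C3) at the key $\{y\}$.
- The query $\{R(\underline x,y),S(\underline y,u),P(\underline u,x)\}$ satisfies (C1) and violates (C2).

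## 6 Computing Attainable Counts for $\mathsf{Cexact}$

This section proves the general upper bound of Theorem 1.2.

**Theorem 6.1.** *For every normal $q\in\mathsf{Cexact}$, the set $\mathsf{counts}(q,\mathbf{db})$ is computable in polynomial time with an oracle for BEM, which is used only for step 5 of Definition 5.2. Moreover, $\mathsf{EXACT}(q)$ is in RP.*

We need three lemmas, proved in Appendix B. The first deals with the count $0$.

**Lemma 6.1.** *For every normal $q\in\mathsf{Cexact}$, the problem $\mathsf{CERTAINTY}(q)$ is in P.*

Now let $q$ be a chain and $\mathbf{db}$ a database. A *trace* is the restriction to $C$ of an embedding of $q$ in $\mathbf{db}$. Two distinct traces *clash* if they agree on some minimal key. This defines the *clash graph* on the traces. The *weights* of a trace $\theta$ form the nonempty set
$$W(\theta)=\mathsf{counts}(\theta(q),\mathbf{db})\setminus\{0\}.$$

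A repair must select a fact from every block, and these selections could create unwanted embeddings. The next lemma shows that, within a component of the clash graph, they can always be avoided provided that at least one embedding is wanted.

**Lemma 6.2.** *Let $q$ be a chain.*

*(a) From $\mathbf{db}$ one can compute in polynomial time subsets $\mathbf{db}_1,\dots,\mathbf{db}_p$, each with a connected clash graph, such that*
$$\mathsf{counts}(q,\mathbf{db})=\{k_1+\dots+k_p : k_j\in\mathsf{counts}(q,\mathbf{db}_j)\}.$$

*(b) If the clash graph of $\mathbf{db}$ is connected, then its positive attainable counts are exactly the sums $\sum_{\theta\in P}w_\theta$, where $P$ is a nonempty clash-free set of traces and $w_\theta\in W(\theta)$.*

Given a numbering $K_1,\dots,K_\ell$ of the minimal keys, associate with each trace $\theta$ the path
$$\pi(\theta):\quad(1,\theta|_{K_1})\to(2,\theta|_{K_2})\to\dots\to(\ell,\theta|_{K_\ell}).$$
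Let $\mathcal L$ be the layered graph formed by the union of these paths. A path of $\mathcal L$ is *full* if it runs from layer $1$ to layer $\ell$. Distinct traces clash exactly when their paths share a vertex.

**Lemma 6.3.** *For every chain there are a numbering $K_1,\dots,K_\ell$ and an index $i<\ell$ with the following property on every database. If a full path $\pi$ uses the same arc from layer $i$ to layer $i+1$ as $\pi(\theta)$, then some trace $\theta'$ satisfies $\pi(\theta')=\pi$ and $W(\theta')=W(\theta)$.*

*Proof of Theorem 6.1.* We follow the recursion of Definition 5.2, whose depth depends only on $q$.

*Step 1.* Without active atoms there is one repair. Without variables, $1$ is attainable if and only if $q\subseteq\mathbf{db}$, and $0$ is attainable unless every atom of $q$ forms a singleton block of $\mathbf{db}$.

*Step 2.* The components use disjoint relations. The attainable counts are the products of one attainable count per component.

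*Step 3.* The count of $q$ is the sum of the counts of $\theta(q)$ over all valuations $\theta$ of $Z$ in the active domain. Since $Z$ is included in every key, different summands depend on disjoint sets of non-singleton blocks. We compute the sets $\mathsf{counts}(\theta(q),\mathbf{db})$ recursively and combine them by dynamic programming. All numbers are polynomially bounded.

*Step 4.* At most one block has the key value of $F$. If there is none, return $\{0\}$. Otherwise, take the union of the following sets over the facts $A$ of this block. If $A=\theta(F)$ for a valuation $\theta$ of $\mathsf{vars}(F)$, take the attainable counts of $\theta(q)$ after shrinking the block to $\{A\}$. If there is no such $\theta$, take $\{0\}$.

*Step 5.* By Lemma 6.2(a), we may assume that the clash graph is connected. Lemma 6.1 decides whether $0$ is attainable. We list the traces and compute their weights recursively.

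For an arc $e$ from layer $i$ to layer $i+1$, let $W(e)$ be the union of the sets $W(\theta)$ such that $\pi(\theta)$ uses $e$. Replace $e$ by parallel arcs, one for each weight in $W(e)$. Give all other arcs weight $0$. By Lemmas 6.2(b) and 6.3, an integer $k\ge1$ is attainable if and only if some set of vertex-disjoint full paths has total weight $k$.

Add a loop at every vertex and an arc from every vertex of layer $\ell$ to every vertex of layer $1$, all of weight $0$. Any set of disjoint full paths extends to a cover of all vertices by disjoint cycles, of the same weight. Conversely, deleting the added arcs from a cycle cover leaves disjoint full paths and isolated vertices.

Cycle covers are the perfect matchings of the bipartite multigraph that has an edge $u_{\rm out}v_{\rm in}$ for each arc $u\to v$. Replace each edge of weight $w$ by a path of $2w+3$ edges. Color $w$ of its odd-numbered edges red and all its other edges blue. A perfect matching uses either all odd-numbered edges of this path, which corresponds to using the original edge, or all even-numbered ones. One call to BEM therefore decides whether $k$ is attainable.

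For membership in RP, answer the oracle calls with the one-sided-error algorithm of [17], amplified so that all calls are correct with probability at least $1/2$. An error can only omit a value, and every step is monotone in the recursively computed sets. Hence no unattainable count is ever reported. ∎

## 7 Completeness of $\mathsf{Cexact}$

This section proves the second item of Theorem 1.2.

**Theorem 7.1.** *If a normal query $q$ is not in $\mathsf{Cexact}$, then $\mathsf{EXACT}(q)$ is NP-hard, even on databases all of whose repairs satisfy $q$.*

The following lemmas are proved in Appendix C. The first lets us concentrate on irreducible queries.

**Lemma 7.1.** *Let $q$ be normal.*

*(a) If $p$ is a component of $q$, or $p=q/Z$, then every $\mathbf{db}$ can be transformed in polynomial time into $\mathbf{db}'$ with $\mathsf{counts}(q,\mathbf{db}')=\mathsf{counts}(p,\mathbf{db})$.*

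*(b) If $q$ is irreducible, then every $\mathbf{db}$ can be transformed in polynomial time into $\mathbf{db}'$ with $\mathsf{counts}(q,\mathbf{db}')=\{k+1:k\in\mathsf{counts}(q,\mathbf{db})\}$.*

**Lemma 7.2.** *If an irreducible query $q$ violates (C1), then $\mathsf{EXACT}(q)$ is NP-hard.*

**Lemma 7.3.** *If an irreducible query $q$ satisfies (C1) but violates (C2) or (C3), then $\mathsf{EXACT}(q)$ is NP-hard.*

**Example 7.1.** We illustrate Lemma 7.2 on $q_0$. Given sets $S_1,\dots,S_p\subseteq[n]$, create one department per set and list each department in both buildings A and B. Give each department $n+1$ female employees who are listed nowhere else. For each $u\in[n]$, add a female employee listed in all departments $i$ with $u\in S_i$.

A repair that places $j'$ departments in A gives that building the count $(n+1)j'+e$, where $e\le n$ is the number of added employees working there. Thus $(n+1)j+n$ is attainable if and only if some $j$ of the sets cover $[n]$.

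*Proof of Theorem 7.1.* By taking components and substituting constants, the procedure reaches an irreducible query $p$ that is not a chain. By Lemmas 7.2 and 7.3, $\mathsf{EXACT}(p)$ is NP-hard. By Lemma 7.1(b), it remains so on databases where all attainable counts are positive. Repeated use of Lemma 7.1(a) transfers these instances to $q$ without changing their attainable counts. ∎

## 8 Comparison with $\mathsf{Cparsimony}$ and with Range Semantics

We first complete the proof of Theorem 1.2. We use one property of $\mathsf{Cparsimony}$. Let $X$ be the set of variables that belong to no set $\mathsf{notKey}(F)$. With free variables read as constants, every query in $\mathsf{Cparsimony}$ satisfies
$$\mathrm{cl}(X)=\mathsf{vars}(q).\tag{1}$$
Indeed, its minimal id-set is included in $X$ [1, Proposition 5.1] and determines all variables [1, proof of Lemma 6.1].

**Theorem 8.1.** *Let $q\in\mathsf{Cparsimony}$. If steps 1–4 of Definition 5.2 suffice to accept its normal form, then its attainable counts are computable in polynomial time. Otherwise $q\notin\mathsf{Cexact}$, and $\mathsf{EXACT}(q)$ is NP-complete.*

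*Proof.* Property (1) is preserved by normalization, by taking components, and by substituting constants. By Theorems 6.1 and 7.1, it suffices to show that no chain satisfies (1).

Suppose that a chain does. It has distinct minimal keys with equal closures, so some $\mathsf{notKey}(F)$ is nonempty and $X\ne\mathsf{vars}(q)$. The first atom that adds a variable in the computation of $\mathrm{cl}(X)$ is active and has its key in $X$. Hence some minimal key $K$ is included in $X$.

Let $L$ be another minimal key. By (C1), $K\subseteq\mathrm{cl}(L)$. A closure computation never adds a variable of $X$, so $K\subseteq L$. This contradicts the minimality of $L$. ∎

We next determine when a range already describes all attainable counts. Call $q(\vec z)$ *gap-free* if, on every database and for every range-consistent answer $(\vec c,[m,n])$, each integer between $m$ and $n$ is attained for $\vec c$. Again it suffices to consider normal queries.

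The characterization uses the *frozen* variables of [1]. These are the variables of $\mathrm{cl}(\emptyset)$ that no atom attacks [1, Definition 5.1 and Lemma B.2]. Call an active atom *relevant* if its component in $q/\mathsf{frozen}(q)$ contains a variable outside $\mathrm{cl}(\emptyset)$.

**Theorem 8.2.** *A normal self-join-free query $q$ is gap-free if and only if every relevant atom $F$ satisfies $\mathrm{cl}(\mathsf{Key}(F))=\mathsf{vars}(q)$.*

The proof is in Appendix D. Gap-freeness and membership in $\mathsf{Cexact}$ are incomparable. The project query of Example 5.1 is in $\mathsf{Cexact}$ but has gaps. The last query of Example 5.2 is gap-free but is not in $\mathsf{Cexact}$.

## 9 Conclusion and Future Work

Parsimonious counting makes the endpoints of a range easy to compute, while attainability of the values between them can be NP-complete. Unless RP = NP, the self-join-free conjunctive queries for which attainability is in RP are exactly those of $\mathsf{Cexact}$.

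It remains open which chains are as hard as BEM. Proposition 4.1 uses weights that depend on both ends of an edge, so it does not cover $\{x\leftrightarrow y,\ P(\underline{x,w})\}$. A second question is to classify the problem of attaining prescribed counts for all groups in the same repair. A third is to allow self-joins, which both our algorithm and our reductions exclude.

## References

1. A. Amezian El Khalfioui and J. Wijsen. Consistent query answering for primary keys and conjunctive queries with counting. ICDT 2023. Numbering follows arXiv:2211.04134.
2. A. Amezian El Khalfioui and J. Wijsen. Computing range consistent answers to aggregation queries via rewriting. *Proc. ACM Manag. Data* 2(5), 2024.
3. A. Amezian El Khalfioui and J. Wijsen. Computing consistent least upper bounds in aggregate logic. ICDT 2026.
4. M. Arenas, L. Bertossi, and J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.
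5. M. Arenas, L. Bertossi, and J. Chomicki. Scalar aggregation in FD-inconsistent databases. ICDT 2001.
6. C. J. Colbourn. The complexity of completing partial Latin squares. *Discrete Appl. Math.* 8(1), 1984.
7. A. A. Dixit and P. G. Kolaitis. Consistent answers of aggregation queries via SAT. ICDE 2022.
8. Y. Du. Bipartite exact matching in P. arXiv:2604.01571, 2026.
9. C. Freire, W. Gatterbauer, N. Immerman, and A. Meliou. The complexity of resilience and responsibility for self-join-free conjunctive queries. *PVLDB* 9(3), 2015.
10. A. Fuxman. *Efficient Query Processing over Inconsistent Databases*. PhD thesis, University of Toronto, 2007.
11. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
12. P. Koutris and J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM TODS* 42(2), 2017. Our Theorem 3.1 combines Theorem 2 and Lemma 4 of the preliminary version, arXiv:1501.07864.
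13. P. Koutris and J. Wijsen. Consistent query answering for primary keys in Datalog. *Theory Comput. Syst.* 65, 2021.
14. B. Lin and Y. Chen. The parameterized complexity of $k$-edge induced subgraphs. *Inf. Comput.* 252, 2017.
15. E. Livshits, B. Kimelfeld, and S. Roy. Computing optimal repairs for functional dependencies. *ACM TODS* 45(1), 2020.
16. D. Maslowski and J. Wijsen. A dichotomy in the complexity of counting database repairs. *J. Comput. Syst. Sci.* 79(6), 2013.
17. K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7(1), 1987.
18. C. H. Papadimitriou and M. Yannakakis. The complexity of restricted spanning tree problems. *J. ACM* 29(2), 1982.
19. C. Ré and D. Suciu. The trichotomy of HAVING queries on a probabilistic database. *VLDB J.* 18(5), 2009.

## Appendix A: Helping Constructs and Lemmas

Throughout the appendix, $q$ is normal. An atom *meets* a set $B$ of variables if one of its variables is in $B$. An atom $F$ *enters* $B$ if it meets $B$ and $\mathsf{Key}(F)\cap B=\emptyset$. We call $B$ *open* if no atom enters it.

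**Lemma A.1.**

*(a) If $B$ is open and disjoint from $X$, then it is disjoint from $\mathrm{cl}(X)$.*

*(b) Every component of $\mathcal G-\mathrm{cl}(X)$ is open.*

*(c) Every atom $F$ that enters $B(K,L)$ has $\mathsf{Key}(F)=K$. If $L\subseteq\mathrm{cl}(K)$, then such an atom exists.*

*Proof.* (a) The first atom to add a variable of $B$ to the closure would enter $B$.

(b) An atom entering such a component would have its key, and hence all its variables, in $\mathrm{cl}(X)$.

(c) An entering atom is active, and its variables lie in $B(K,L)\cup K$. Its key is therefore included in $K$, and equals $K$ by minimality. If no atom enters, then (a) shows that the nonempty set $L\setminus K$ is disjoint from $\mathrm{cl}(K)$. ∎

**Lemma A.2.** *Assume (C1). If $K$ separates $L$ from $M$, then $B(K,M)\subsetneq B(L,K)=B(L,M)$.*

*Proof.* Since $L\subseteq K\cup B(K,L)$, the connected set $B(K,M)$ avoids $L$. By Lemma A.1(c), an atom with key $K$ meets $B(K,M)$. This atom contains $K\setminus L$, so $B(K,M)\subseteq B(L,K)$. The inclusion is strict because $B(K,M)$ avoids $K\setminus L$. Finally, the nonempty set $M\setminus K$ lies in both $B(K,M)$ and $M\setminus L$. Hence the components $B(L,K)$ and $B(L,M)$ intersect, and are equal. ∎

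**Lemma A.3 (Gluing).** *Let embeddings $\mu,\nu$ agree on $X$, and let $Y$ be a union of components of $\mathcal G-X$. The valuation that equals $\nu$ on $Y$ and $\mu$ elsewhere maps each atom $F$ to $\mu(F)$ or $\nu(F)$. In particular, it is an embedding.*

*Proof.* The variables of an atom either avoid $Y$ or are included in $Y\cup X$. ∎

Our reductions share one encoding. Let $B_1,\dots,B_d$ be nonempty sets of variables, each connected in $\mathcal G$; they may overlap. An atom or a set of variables *sees* coordinate $i$ if it meets $B_i$. For a $d$-tuple $t$, let $\theta_t$ map each variable $v$ to a constant that encodes the restriction of $t$ to $\{i:v\in B_i\}$. Then $\theta_t$ and $\theta_{t'}$ agree on a set $X$ exactly when $t$ and $t'$ agree on the coordinates that $X$ sees. In particular, $t\mapsto\theta_t$ is injective. For a finite set $T$ of tuples, put
$$\mathbf{db}(T)=\bigcup_{t\in T}\theta_t(q).$$

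**Lemma A.4 (Encoding).**

*(a) The embeddings of $q$ in $\mathbf{db}(T)$ are the valuations $\theta_s$ such that, for each atom $F$, the tuple $s$ agrees with some tuple of $T$ on the coordinates that $F$ sees.*

*(b) The facts $\theta_t(F)$ and $\theta_{t'}(F)$ are distinct and in the same block if and only if $t,t'$ agree on the coordinates that $\mathsf{Key}(F)$ sees and differ in some coordinate $i$ such that $F$ enters $B_i$.*

*Proof.* (a) These valuations are clearly embeddings. Conversely, let $\mu$ be an embedding. By self-join-freeness, each atom $F$ has a tuple $t_F\in T$ with $\mu(F)=\theta_{t_F}(F)$. If $F$ and $H$ share a variable of $B_i$, then $t_F$ and $t_H$ agree in coordinate $i$. Since $B_i$ is connected, all atoms that see $i$ give this coordinate the same value $s_i$. Then $\mu=\theta_s$.

(b) This restates that the valuations agree on $\mathsf{Key}(F)$ but not on $\mathsf{vars}(F)$. ∎

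## Appendix B: Proofs for Section 6

*Proof of Lemma 6.1.* Suppose that $F$ and $H$ attack each other and $\mathsf{Key}(H)\not\subseteq\mathrm{cl}(\mathsf{Key}(F))$. We show that step 1 does not apply, and that whenever the procedure continues, such a pair persists in a recursive call. The procedure must then reject, and the lemma follows from Theorem 3.1.

Both atoms are active and have variables, which excludes step 1. In step 2, they lie in the same component and keep their attacks there.

Steps 3–5 pass to a query $q/Z$. It suffices to show that $Z\subseteq F^+\cap H^+$. In that case the substitution merely removes $Z$ from $F^+$, $H^+$ and $\mathrm{cl}(\mathsf{Key}(F))$. Both attacks then persist, and the attack on $H$ stays strong.

In step 3, $Z$ is included in both keys. In steps 4 and 5, all minimal keys have a common closure $C\supseteq Z$; in step 4, the only minimal key is $\emptyset$. A derivation of $C$ from a minimal key uses only atoms whose keys lie in $C$. Since every key includes a minimal key, every active atom $A$ satisfies
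$$\mathsf{Key}(A)\not\subseteq C\ \Longrightarrow\ C\subseteq A^+.$$
Now $C\subseteq\mathrm{cl}(\mathsf{Key}(F))$, so $\mathsf{Key}(H)\not\subseteq C$ and hence $C\subseteq H^+$. As $H$ attacks $F$, we have $\mathsf{Key}(F)\not\subseteq H^+$. Thus $\mathsf{Key}(F)\not\subseteq C$, and $C\subseteq F^+$ as well. ∎

*Proof of Lemma 6.2.* Say that a block *belongs to* a trace $\theta$ if it contains $\mu(F)$ for an active atom $F$ and an embedding $\mu$ in $\mathbf{db}$ that extends $\theta$. Call $\theta$ *live* in a repair if $\theta(q)$ holds there. We use three observations.

1. The count of $\theta(q)$ in a repair depends only on the choices in the blocks that belong to $\theta$.
2. Distinct traces to which a common block belongs clash, because every key includes a minimal key.
3. Clashing traces are never live in the same repair, by (C1).

(a) Let $\Gamma_1,\dots,\Gamma_p$ be the components of the clash graph. Let $\mathbf{db}_j$ be the union of the blocks used by embeddings with trace in $\Gamma_j$. Every embedding uses a block of an active atom, so by observation 2, these are exactly the embeddings in $\mathbf{db}_j$. By the same observation, different databases $\mathbf{db}_j$ share only singleton blocks. Their repairs can thus be chosen independently, and their counts add up.

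(b) If a repair has a positive count, its live traces form a nonempty clash-free set. Its count therefore has the stated form.

For the converse, we define how to *install* a trace $\theta$ with weight $w\in W(\theta)$ in a repair. Take a repair in which $\theta(q)$ has count $w$, and copy its choices on all blocks that belong to $\theta$. By the three observations, $\theta(q)$ then has count $w$, no neighbor of $\theta$ in the clash graph is live, and the counts of all other traces are unchanged.

Fix $\theta_0\in P$ and start from any repair. As long as some trace $\theta\ne\theta_0$ is live, install, with any weight, a neighbor of $\theta$ that is closer to $\theta_0$ in the clash graph. The trace $\theta$ ceases to be live, and only the installed trace can become live. So the sum of the distances from the live traces to $\theta_0$ strictly decreases. Eventually no trace other than $\theta_0$ is live.

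Now install each $\theta\in P$ with weight $w_\theta$. As $P$ is clash-free, no installation disturbs an earlier one. The resulting repair has count $\sum_{\theta\in P}w_\theta$. ∎

*Proof of Lemma 6.3.* **The numbering.** Let $K_1$ be a minimal key that has a branch of maximum size among all branches. By Lemma A.2, $K_1$ has no second branch, so it separates no two keys.

Let $K,K'$ be two other minimal keys. By (C2), one of them, say $K$, separates the other from $K_1$. Lemma A.2 gives
$$B(K,K_1)\subsetneq B(K',K)=B(K',K_1).$$
We can therefore number the remaining keys so that the sets $D_j=B(K_j,K_1)$ increase strictly with $j$. For $1<h<j$, the key $K_h$ then separates $K_j$ from $K_1$, and $B(K_j,K_h)=D_j$. With $D_1=\emptyset$, it follows that
$$K_h\subseteq D_j\cup K_j\quad(h\le j),\qquad K_h\cap D_j=\emptyset\quad(h\ge j).\tag{2}$$

**Every full path comes from an embedding.** The first vertex of a full path comes from an embedding, by definition of $\mathcal L$. Suppose that $\nu$ realizes the first $j$ vertices. Some embedding $\mu$ realizes the arc from layer $j$ to layer $j+1$. The two agree on $K_j$, so we may glue $\nu$ on $D_j$ to $\mu$ elsewhere. By (2), the result realizes the first $j+1$ vertices.

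**The index.** Let $i<\ell$ be the largest index with $D_i\subseteq C$. Let $Y$ be the union of the branches $B(K_{i+1},K_h)$ for $h>i+1$. If $Y\ne\emptyset$, then $i+1<\ell$, so $D_{i+1}\not\subseteq C$. The branches that form $Y$ differ from $D_{i+1}$. By (C3), we conclude that $Y\subseteq C$.

Let $\pi$ and $\theta$ be as in the statement. Take an embedding $\nu$ that realizes $\pi$ and an embedding $\mu$ that extends $\theta$. They agree on $K_i\cup K_{i+1}$. Gluing twice gives an embedding that equals $\nu$ on $D_i\cup Y$ and $\mu$ elsewhere. Let $\theta'$ be its trace. Every minimal key is included in $D_i\cup K_i\cup K_{i+1}\cup Y$, so $\pi(\theta')=\pi$.

An atom that meets $D_i\cup Y$ has all its variables in $C$. Hence $\theta(q)$ and $\theta'(q)$ differ only in atoms without variables, and these are facts of $\mathbf{db}$. By self-join-freeness, a repair can be made to contain these facts, for either query, without affecting the remaining atoms. The two queries therefore have the same positive attainable counts. ∎

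## Appendix C: Proofs for Section 7

*Proof of Lemma 7.1.* (a) If $p$ is a component, add $\gamma(q\setminus p)$ for one valuation $\gamma$.

Suppose that $p=\theta(q)$ for a valuation $\theta$ of $Z$. Consider the facts that are not instances of the corresponding atom of $p$. Delete those without non-key positions, and replace the others by spoilers. This preserves the attainable counts of $p$. An embedding of $q$ uses no spoiler, so every embedding of $q$ in the new database extends $\theta$.

(b) Add $\gamma(q)$, where $\gamma$ maps the variables to distinct fresh constants. Every atom of an irreducible query has a variable at a key position, so each new fact forms a singleton block. By connectedness, $\gamma$ is the only embedding that uses a new fact. ∎

For Lemma 7.2 we need one more notion. Let $K,L$ be minimal keys with $K\not\subseteq\mathrm{cl}(L)$. Let $A(K,L)$ be the component of $\mathcal G-\mathrm{cl}(L)$ that includes $K\setminus\mathrm{cl}(L)$. Call $(K,L)$ *linked* if some atom meets both $A(K,L)$ and $B(K,L)$.

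**Lemma C.1.** *An irreducible query that violates (C1) has a linked pair.*

*Proof.* Suppose that it has none. We claim that all minimal keys $K,L$ with different closures satisfy
$$B(K,L)\text{ is open and }\partial B(K,L)\subseteq K\cap L.\tag{3}$$

We prove this for both orders of $K$ and $L$, so we may assume that $K\not\subseteq\mathrm{cl}(L)$. An atom with key $K$ meets $A(K,L)$ and therefore does not meet $B(K,L)$. By Lemma A.1(c), $B(K,L)$ is open. It also has no neighbor in $A(K,L)$, whence
$$\partial B(K,L)\subseteq K\cap\mathrm{cl}(L).$$
By Lemma A.1(a), $\mathrm{cl}(K)$ avoids $B(K,L)\supseteq L\setminus K$. Thus $L\cap\mathrm{cl}(K)=K\cap L$, and in particular $L\not\subseteq\mathrm{cl}(K)$. The same argument now applies with $K$ and $L$ exchanged. It shows that $B(L,K)$ is open, that $\partial B(L,K)\subseteq L\cap\mathrm{cl}(K)$, and that $K\cap\mathrm{cl}(L)=K\cap L$. This proves (3).

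Choose $K,L$ with different closures so that $|K\cap L|$ is minimum. Since $q$ is connected and $K\ne\emptyset$, the set $\partial B(K,L)$ is nonempty. By (3), there is a variable $s\in K\cap L$. By irreducibility, some minimal key $M$ does not contain $s$. Its closure differs from that of $K$ or that of $L$; by symmetry, say from that of $K$.

Put $B=B(K,M)$. We have $s\notin B$ because $s\in K$, and $s\notin\partial B$ by (3). Since $L$ is a clique containing $s$, it avoids $B$. As $B$ is open, $\mathrm{cl}(L)$ avoids $B$ too. But $B$ includes the nonempty set $M\setminus K$. It follows that
$$\mathrm{cl}(L)\ne\mathrm{cl}(M)\quad\text{and}\quad L\cap M\subseteq(K\cap L)\setminus\{s\}.$$
This contradicts the choice of $K$ and $L$. ∎

*Proof of Lemma 7.2.* Let $(K,L)$ be linked. Use the encoding with $B_1=A(K,L)$ and $B_2=B(K,L)$. Then $K$ sees only coordinate 1, and $L$ sees only coordinate 2. Some atom sees both, so the embeddings in $\mathbf{db}(T)$ are exactly the $\theta_t$ with $t\in T$.

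Fix an active atom $H$ with key $L$. Its variables lie in $\mathrm{cl}(L)$, so it sees only coordinate 2. Hence $\mathbf{db}(T)$ has one singleton $H$-block for each value of that coordinate. By Lemma A.1, $B_1$ is open, and only atoms with key $K$ can enter $B_2$.

**Case 1: some atom enters $B_2$.** By Lemma A.4(b), the facts of two distinct tuples conflict exactly when the tuples have the same first coordinate.

We reduce from Set Cover [11]: given $S_1,\dots,S_p\subseteq[n]$ and $j\le p$, do some $j$ of the sets cover $[n]$? Let
$$T=\{(u,i):u\in S_i\}\ \cup\ \{(a_{i,h},i):i\in[p],\ h\in[n+1]\},$$
where the $a_{i,h}$ are distinct new values. Add a spoiler to every $H$-block.

For a repair, let $J$ be the set of indices whose spoiler is not selected. The tuple $(a_{i,h},i)$ gives an embedding in the repair exactly when $i\in J$. For each $u\in[n]$, at most one tuple $(u,i)$ gives an embedding, and only if $i\in J$. The count is therefore $(n+1)|J|+e$ with $e\le|\bigcup_{i\in J}S_i|\le n$. If it equals $(n+1)j+n$, then $J$ is a cover of size $j$.

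Conversely, given such a cover $J$, select the spoilers outside $J$ and the proper $H$-facts inside $J$. For each $u$, select the facts of one tuple $(u,i)\in T$ with $i\in J$. These selections are consistent, and any repair extending them has count $(n+1)j+n$.

**Case 2: no atom enters $B_2$.** Then $\mathbf{db}(T)$ is consistent. An active atom $F$ with key $K$ sees only coordinate 1, so it has one singleton block for each value of that coordinate.

We reduce from Balanced Complete Bipartite Subgraph [11]: given $E\subseteq X\times Y$ and $j$, are there $j$-element sets $X'\subseteq X$ and $Y'\subseteq Y$ with $X'\times Y'\subseteq E$? We may assume that $j\le|X|$ and $j^2\le|E|$. Put $N=|E|+1$ and $N'=N(|X|+1)$. With distinct new values $b_{x,h}$ and $a_{y,h}$, let
$$T=E\ \cup\ \{(x,b_{x,h}):x\in X,\ h\in[N]\}\ \cup\ \{(a_{y,h},y):y\in Y,\ h\in[N']\}.$$
Add spoilers to the $F$-blocks of the values in $X$ and to the $H$-blocks of the values in $Y$.

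Repairs correspond to the pairs $X'\subseteq X$, $Y'\subseteq Y$ of values whose spoilers are not selected. The count is
$$|E\cap(X'\times Y')|+N|X'|+N'|Y'|.$$
The first term is less than $N$, and the first two together are less than $N'$. The count thus equals $j^2+Nj+N'j$ exactly when $|X'|=|Y'|=j$ and $X'\times Y'\subseteq E$. ∎

*Proof of Lemma 7.3.* It is NP-complete to decide whether a partially filled $n\times n$ array can be completed to a Latin square [6]. Let $T_0$ be the set of triples $(a,b,s)\in[n]^3$ such that cell $(a,b)$ is empty or contains $s$. The completions are the sets of $n^2$ triples of $T_0$ no two of which agree in two coordinates.

**Case 1: (C2) fails.** Let $K_1,K_2,K_3$ be minimal keys none of which separates the other two. For $\{i,j,h\}=\{1,2,3\}$, put $B_i=B(K_i,K_j)=B(K_i,K_h)$. Then $K_i$ sees exactly the two coordinates other than $i$. By Lemma A.1(c), some atom enters $B_i$, and every such atom has key $K_i$. Such an atom sees all three coordinates.

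By Lemma A.4, the embeddings in $\mathbf{db}(T_0)$ correspond to the triples of $T_0$. The facts of two distinct triples conflict exactly when the triples agree in two coordinates. Hence no repair has count above $n^2$, and $n^2$ is attainable if and only if a completion exists.

**Case 2: (C3) fails.** Let $B(K,L)$ and $B(K,M)$ be distinct branches, each with a variable outside $C$. Put
$$B_1=B(M,K),\quad B_2=B(L,K),\quad B_3=B(K,L),\quad B_4=B(K,M).$$
Since $K\subseteq C$, there are components $B_5\subseteq B_3$ and $B_6\subseteq B_4$ of $\mathcal G-C$. They are open by Lemma A.1(b). Lemma A.2 gives $B_3\subseteq B_1$ and $B_4\subseteq B_2$. Together with Lemma A.1(c), this yields the following table.

| Key | Coordinates that it sees | Sets entered by atoms with this key |
|---|---|---|
| $K$ | $1,2$ | $B_3$, $B_4$ |
| $L$ | $1,3$ | $B_2$ |
| $M$ | $2,4$ | $B_1$ |

Each listed set is entered by some atom, and only by atoms with the indicated key. Let
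$$T=\{(a,b,s,t,u,v):(a,b,s)\in T_0,\ (a,b,t)\in T_0,\ u\in[s],\ v\in[t]\}.$$
For each of the sets $\{1,2,3\}$, $\{1,2,4\}$, $\{3,5\}$ and $\{4,6\}$, some atom sees all its coordinates. Hence the embeddings in $\mathbf{db}(T)$ correspond exactly to the tuples of $T$. By Lemma A.4(b), a subset of $T$ yields a consistent set of facts if and only if it satisfies the dependencies
$$ab\to st,\qquad as\to b,\qquad bt\to a.$$

Consider the embeddings in a repair. Each cell $(a,b)$ that occurs in them has unique values $s_{ab}$ and $t_{ab}$. The $s$-values are distinct within each row, and the $t$-values are distinct within each column. Summing over the cells that occur, the count is at most
$$\sum s_{ab}t_{ab}\ \le\ \tfrac12\sum\left(s_{ab}^2+t_{ab}^2\right)\ \le\ n\sum_{h=1}^n h^2\ =:\ k.$$
If the count equals $k$, then every cell occurs and $s_{ab}=t_{ab}$ throughout. These values form a completion.

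Conversely, given a completion, take all tuples of $T$ in which both $s$ and $t$ equal the entry of cell $(a,b)$. There are $k$ of them, and they satisfy the dependencies. Any repair containing their facts has count at least $k$, and hence exactly $k$. ∎

## Appendix D: Proofs for Section 8

*Proof of Theorem 8.2.* Write $U=\mathrm{cl}(\emptyset)$ and $Z=\mathsf{frozen}(q)$.

**Sufficiency.** Suppose that every repair of $\mathbf{db}$ satisfies $q$. We first show that all embeddings in $\mathbf{db}$ agree on $Z$. This fact is used in [1], where it is credited to [13]; we include a short argument.

Within one repair, all embeddings agree on $U\supseteq Z$. Any two repairs are connected by changes of one block at a time. So it suffices to consider embeddings $\mu$ in $\mathbf r$ and $\nu$ in $\mathbf r'$, where the repairs $\mathbf r,\mathbf r'$ differ in one block, of an atom $F$. If either embedding avoids this block, both lie in a common repair.

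Otherwise they agree on $\mathsf{Key}(F)$. Since the repairs coincide on all other relations, they also agree on $F^+$. Glue $\nu$ on the variables attacked by $F$ to $\mu$ elsewhere. The result maps $F$ to $\nu(F)$, so it is an embedding in $\mathbf r'$ and agrees with $\nu$ on $Z$. It also agrees with $\mu$ on $Z$, because frozen variables are unattacked.

Let $\theta$ be the common valuation of $Z$. In each repair, the count of $q$ is the product of the counts of the components of $\theta(q)$. A component whose variables lie in $U$ has count $1$ in every repair. Changing a block of an atom that is not relevant therefore leaves the count unchanged.

If $F$ is relevant, its key determines all variables, so at most one embedding in a repair uses a given $F$-block. Changing that block changes the count by at most $1$. Passing block by block from a minimizing repair to a maximizing one, we meet every integer in the range.

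**Necessity.** Let $F$ be relevant with $\mathrm{cl}(\mathsf{Key}(F))\ne\mathsf{vars}(q)$.

First suppose that $\mathsf{Key}(F)\not\subseteq U$. Take valuations $\mu,\nu$ that agree exactly on $\mathrm{cl}(\mathsf{Key}(F))$, and a valuation $\gamma$ that agrees with each of them exactly on $U$. Since these sets are closed, $\mu(q)\cup\nu(q)\cup\gamma(q)$ is consistent. Add a spoiler of the fact $\mu(F)=\nu(F)$. There are now two repairs, and both include $\gamma(q)$. Selecting the spoiler destroys the distinct embeddings $\mu$ and $\nu$ and creates none. The two counts are thus positive and differ by at least $2$.

Now suppose that $\mathsf{Key}(F)\subseteq U$, so that $\mathsf{vars}(F)\subseteq U$. By relevance, $\mathcal G$ has an edge $vw$ with $v\in U\setminus Z$ and $w\notin U$. Some atom $H$ attacks $v$. As $v\notin H^+$, every derivation of $v$ from $\emptyset$ uses $H$. Hence both $\mathsf{vars}(H)$ and $H^+$ are included in $U$.

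Let $B_1$ be the component of $\mathcal G-H^+$ containing $v$, and let $B_2$ be the component of $\mathcal G-U$ containing $w$. Then $B_2\subseteq B_1$, and $B_2$ is open. The atom $H$ enters $B_1$. No other atom does, since its key, and hence all its variables, would lie in $H^+$. Apply the encoding to
$$T=\{(0,0),(1,1),(1,2),(1,3)\}.$$
An atom containing $w$ sees both coordinates, so there are exactly four embeddings. The atom $H$ sees only coordinate 1, and its key sees neither. The only conflict is therefore between the two $H$-facts. The two repairs have counts $1$ and $3$, so $q$ is not gap-free. ∎
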